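# Transmission budgets for resilient distributed optimization under unknown delays: A harmonic criterion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed optimization; Event-triggering mechanism; Resilient algorithm; Communication delay; Lower bound

## Abstract

This work studies how many transmissions a deterministic algorithm needs for resilient distributed optimization when delays are finite but have no known bound. The network is an unknown $(2f+1)$-robust digraph under an $f$-local attack, with $f\ge1$. The local costs are scalar and convex, with minimizers in a known interval $[-R,R]$. The benign agents must approach the safety interval spanned by their minimizers and agree within an error range $c$. Agent $i$ may transmit at most $b_i$ times, where $b_i$ does not depend on the network. For $c\ge R$, two transmissions per agent suffice. For every $c<R$, a sequence of budgets is sufficient, after multiplication by a constant, if and only if $\sum_i1/b_i<\infty$. If the agents must also recognize when their states are final, then for every $c<2R$ the condition $\sum_i1/b_i\le36$ is necessary and $\sum_i1/b_i\le1/(14\lceil\log_2(2R/c)\rceil)$ is sufficient. For this stronger task, with $f$ and $c/R$ fixed and a known number $n$ of agents, the optimal worst-case cost is $\Theta(n)$ transmissions per agent. The lower bounds allow messages of any length and a common clock.

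## 1. Introduction

In resilient distributed optimization, agents with private costs try to agree on a good decision while some of their neighbors misbehave. The minimizer of the average cost cannot be guaranteed in general [2,3]. The standard target is therefore the safety interval, the convex hull of the benign agents' minimizers. It can be reached by local filtering on robust graphs [2,4].

Event-triggering is used to reduce the communication that such methods require [5]. Liao et al. [1] combined it with filtering and subgradient steps. They observed a trade-off between the error range and the number of events, measured the latter by simulation, and listed communication delay as future work. This leaves a basic question for an agent with a finite energy supply: how many transmissions must it be prepared to make?

Existing work on delays is mainly concerned with graph conditions. Filtering algorithms tolerate bounded delays [6,7], and a round-based version tolerates arbitrary delays on $(3f+1)$-robust graphs [8]. Sakavalas et al. [9] found the exact condition for asynchronous approximate consensus with at most $f$ faults in total. Their algorithm uses the topology and floods messages along exponentially many paths. On complete graphs the problem is much cheaper [10], and a constant number of broadcasts per agent and bit of accuracy suffices [11]. We are not aware of a comparable result for general robust digraphs, or of a lower bound there on the transmissions of all algorithms.

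This paper gives both. It considers deterministic algorithms for scalar costs with minimizers in $[-R,R]$, on unknown $(2f+1)$-robust digraphs, under $f$-local attacks and delays with no known bound. The contributions are as follows.

1. **A necessary and sufficient condition on budgets.** For every $c<R$, network-independent budgets $b_i$ are feasible up to a constant factor exactly when $\sum_i1/b_i$ converges (Theorem 4). In particular, no triggering rule has an event count bounded uniformly over all networks. The threshold is sharp, since two transmissions per agent suffice for $c\ge R$ (Proposition 1).
2. **An algorithm that attains the condition.** Its agents recognize when their states are final. They need no clock and no knowledge of the topology or size of the network, and no attack can make them exceed their budgets (Theorem 1).
3. **The optimal dependence on network size.** When agents must recognize their final states and $c<2R$, some networks of in-degree at most $6f+2$ force $\Omega(n^2)$ transmissions in total, provided $n/f$ is large (Theorem 2). This matches the algorithm for fixed $c/R$, and is a factor of $n$ above the cost on complete graphs.

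Several ingredients have precedents. The echo and vote steps follow Bracha's broadcast [12] and crusader agreement [13], and the bisection adapts [11]. The quorums resemble those of federated agreement [14]. Counters that detect termination from a known diameter bound go back to [15]. Words containing all permutations are classical [17], and Eppstein [16] used words containing all paths to bound non-adaptive shortest-path algorithms. The new elements are a counter with agent-dependent steps that detects quorums despite attacks, a reduction from arbitrary algorithms to such words, and a harmonic inequality for their letter frequencies.

Section 2 formulates the problem. Section 3 presents the algorithm and the lower bounds. Section 4 gives examples, and Section 5 concludes. Table 1 lists the main notation.

**Table 1.** Nomenclature.

| Variable | Meaning |
|---|---|
| $\mathcal V_i^+$ | In-neighbors of agent $i$ |
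| $\mathcal B$, $\mathcal M$ | Benign and malicious agents |
| $q_i$, $\Psi$ | Local minimizer and safety interval |
| $R$, $c$ | Bound on the minimizers and error range |
| $b_i$ | Transmission budget of agent $i$ |
| $\ell_i$, $m_i$ | Level and resolution of a counter |
| $T$ | Number of stages, $\lceil\log_2(2R/c)\rceil$ |

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on graphs

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ agents. The set $\mathcal V$ is a finite set of positive integers, called labels. The in-neighbor set of agent $i$ is $\mathcal V_i^+$.

**Definition 1** ([4]). A nonempty set $A\subseteq\mathcal V$ is *$r$-reachable* if $|\mathcal V_i^+\setminus A|\ge r$ for some $i\in A$. The digraph is *$r$-robust* if any two nonempty sets that are not $r$-reachable intersect.

### 2.2. Formulation of the distributed optimization problem

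The agents are divided into a benign set $\mathcal B$ and a malicious set $\mathcal M$. Agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$ and a state $x_i(k)$, $k=0,1,\dots$

**Assumption 1.** Each $f_i$ is convex. Its set of minimizers is nonempty and lies in $[-R,R]$, and agent $i$ can compute one minimizer $q_i$.

The safety interval $\Psi$ is the convex hull of the minimizers of all benign agents.

**Definition 2.** The *error range $c>0$ is achieved* if, for all $i,j\in\mathcal B$,
$$
\limsup_{k\to\infty}|x_i(k)-x_j(k)|\le c,\qquad \lim_{k\to\infty}\operatorname{dist}(x_i(k),\Psi)=0. \tag{1}
$$
It is achieved *with certification* if, in addition, every benign agent at some step declares its state final and never changes it again. The agent may continue to transmit after this declaration.

Condition (1) is the objective of [1]. Certification is needed when the decision triggers an action that cannot be undone.

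### 2.3. Event-triggering mechanism

At each step an agent reads the messages that have arrived, updates its state, and may make one *transmission*. A transmission is a message of any length, broadcast to all out-neighbors. Each copy arrives after a finite delay of at least one step. Links preserve order, and receivers know the sender. No bound on the delays is known.

Algorithms are deterministic. An agent may use its label, the labels of its in-neighbors, its cost, the parameters $f,R,c$, the time $k$, and its history of receptions. The lower bounds remain true if the agents are also told $\mathcal V$.

The proposed triggering mechanism is a *counter*. Agent $i$ has a positive integer resolution $m_i$, and we require
$$
\sum_{i\in\mathcal V}\frac1{m_i}<1. \tag{2}
$$
The choice $m_i=i(i+1)$ satisfies (2) on every network. If $n$ is known, one can take $m_i=n+1$.

For each counter, agent $i$ stores its level $\ell_i$ and the largest level $\hat\ell_{ij}$ received from each $j\in\mathcal V_i^+$. All of these start at zero. The agent *joins* the counter, at most once, by setting $\ell_i=1/m_i$. It then increases $\ell_i$ by $1/m_i$ whenever
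$$
0<\ell_i<1\quad\text{and}\quad\bigl|\{j\in\mathcal V_i^+:\hat\ell_{ij}<\ell_i\}\bigr|\le f. \tag{3}
$$
Every new level is broadcast with the name of the counter, and messages generated in the same step are bundled. The counter is *complete* at $i$ when $\ell_i=1$. Thus one counter costs agent $i$ at most $m_i$ transmissions.

### 2.4. Attack models

A malicious agent may broadcast anything at any time, or remain silent. Throughout, $f\ge1$.

**Definition 3.** An execution is *admissible* if $\mathcal G$ is $(2f+1)$-robust, Assumption 1 holds, and the attack is *$f$-local*, that is, $|\mathcal V_i^+\cap\mathcal M|\le f$ for all $i$.

These are the graph and attack conditions of [1, Theorems 2 and 4].

**Definition 4.** A sequence $(b_i)_{i\ge1}$ of positive integers is *feasible* for $c$ if one algorithm achieves the error range $c$ in every admissible execution, on every finite label set, while each benign agent $i$ transmits at most $b_i$ times. Feasibility *with certification* is defined in the same way.

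## 3. Main results

### 3.1. Algorithm design

The basic procedure halves the disagreement between two values. Each call has its own counters $\mathrm{Echo}(w)$ and $\mathrm{Vote}(w)$, one pair for each value $w$ in a prescribed finite domain. Messages for a call that an agent has not yet started are stored. The rules of a call remain active after it returns.

**Procedure** $\mathrm{Halve}(v)$.

1. Join $\mathrm{Echo}(v)$. Also join any $\mathrm{Echo}(w)$ in which $f+1$ in-neighbors have reported a positive level.
2. Join $\mathrm{Vote}(w)$ for the first $w$ whose $\mathrm{Echo}(w)$ is complete, breaking ties arbitrarily. Join no other Vote counter in this call.
3. Wait until some $\mathrm{Vote}(w)$ is complete, or until $\mathrm{Echo}(w)$ and $\mathrm{Echo}(w')$ are complete for some $w\ne w'$. Return $w$ in the first case and $(w+w')/2$ in the second. If both occur together, use the first.

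**Algorithm 1** (agent $i$, for $c<2R$).

1. Set $T=\lceil\log_2(2R/c)\rceil$, $x_i=q_i$ and $u_i^0=q_i/R$.
2. For $t=0,\dots,T-1$:
   - Set $s_i^t=2$ if $u_i^t\ge0$, and $s_i^t=-2$ otherwise.
   - Compute $g_i^t=\mathrm{Halve}(\mathrm{Halve}(s_i^t))$. The inner call has domain $\{-2,2\}$ and the outer call has domain $\{-2,0,2\}$.
   - Set $\sigma_i^t=\operatorname{sgn}(g_i^t)\in\{-1,0,1\}$.
   - Set $a_i^t=\max\{0,\sigma_i^tu_i^t\}$ if $|g_i^t|=2$, and $a_i^t=0$ otherwise.
   - Set $u_i^{t+1}=2a_i^t-1$.
3. Set $y_i^T=u_i^T$, and $y_i^t=\sigma_i^t(y_i^{t+1}+1)/2$ for $t=T-1,\dots,0$.
4. Set $x_i=Ry_i^0$ and declare it final.

Each stage selects one half of $[-1,1]$ and rescales it. The negative half is reflected, so an agent that obtains $g_i^t=0$ can continue without knowing which half the others selected.

### 3.2. Convergence and optimality analysis

All executions in this subsection are admissible. A *quorum* is a nonempty set $Q\subseteq\mathcal B$ in which every member has at most $f$ in-neighbors in $\mathcal B\setminus Q$.

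**Lemma 1.** *Any two quorums intersect.*

**Proof.** A member of a quorum has at most $f$ benign and $f$ malicious in-neighbors outside it. Hence no quorum is $(2f+1)$-reachable, and Definition 1 applies. ■

The next lemma explains the role of the harmonic sum.

**Lemma 2.** *Let (2) hold.*

1. *If every benign agent joins a counter, then it becomes complete at every benign agent.*
2. *If a counter becomes complete at some benign agent, then the benign agents that join it contain a quorum.*

**Proof.** Let $\lambda_i$ be the final level of $i\in\mathcal B$.

For part 1, choose $i$ with $\lambda_i$ smallest. Eventually $\hat\ell_{ij}\ge\lambda_i$ for all its benign in-neighbors. If $\lambda_i<1$, then (3) triggers again, which is a contradiction.

For part 2, the intervals $(\lambda_i-1/m_i,\lambda_i]$, $i\in\mathcal B$, have total length less than one. Hence some $\theta\in(0,1]$ lies in none of them. The set $Q=\{i\in\mathcal B:\lambda_i\ge\theta\}$ is nonempty, and every $i\in Q$ satisfies $\lambda_i-1/m_i\ge\theta>0$. The last increment of $i$ was therefore triggered by (3) at a level of at least $\theta$. At that time all but $f$ of its in-neighbors had reported a level of at least $\theta$. The benign ones among them belong to $Q$, so $Q$ is a quorum. ■

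**Lemma 3.** *Let (2) hold, and let every benign agent start a call of* Halve *with an input in $\{v,v'\}$. Then every benign agent returns. The returned values all lie in $\{v,\frac{v+v'}2\}$ or all lie in $\{\frac{v+v'}2,v'\}$. If all benign inputs equal $v$, then all benign agents return $v$.*

**Proof.** The first benign agent to join $\mathrm{Echo}(w)$ must have input $w$, since it has at most $f$ malicious in-neighbors. Thus benign agents join Echo and Vote counters only for benign inputs.

Let $Z(w)$ be the set of benign agents that never join $\mathrm{Echo}(w)$. By rule 1, $Z(w)$ is empty or a quorum. Since $Z(v)\cap Z(v')=\varnothing$, one of these sets is empty by Lemma 1. The corresponding Echo counter becomes complete at all benign agents, so all of them vote.

If $\mathrm{Echo}(w)$ becomes complete at one benign agent, then Lemma 2 gives a quorum disjoint from $Z(w)$. Hence $Z(w)=\varnothing$, and $\mathrm{Echo}(w)$ becomes complete at all benign agents.

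If all benign agents vote for the same value, that Vote counter becomes complete at all of them. Otherwise both Echo counters do. In either case every benign agent returns.

Finally, each agent votes once. If two different Vote counters became complete at benign agents, Lemma 2 would give two disjoint quorums. This proves the claims about the returned values. ■

**Theorem 1.** *Let $c<2R$ and let (2) hold. In every admissible execution, Algorithm 1 achieves the error range $c$ with certification, and benign agent $i$ transmits at most $7Tm_i$ times. Consequently, $(b_i)$ is feasible with certification whenever*
$$
\sum_{i\ge1}\frac1{b_i}\le\frac1{14T}. \tag{4}
$$

**Proof.** By induction and Lemma 3, every benign agent finishes every stage. In stage $t$, the values $g_i^t$, $i\in\mathcal B$, are integers that differ by at most one. If all benign $s_i^t$ are equal, then $g_i^t=s_i^t$.

Let $I_t\subseteq[-1,1]$ be the convex hull of $\{u_j^t:j\in\mathcal B\}$. We show by backward induction that
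$$
y_i^t\in I_t,\qquad |y_i^t-y_j^t|\le2^{1-T+t}\qquad(i,j\in\mathcal B). \tag{5}
$$
This is clear for $t=T$. Assume it for $t+1$. Then $(y_i^{t+1}+1)/2$ lies in the convex hull of the benign values $a_j^t$.

Suppose first that some benign $g_j^t$ is zero. Then all benign $a_j^t$ are zero, so every $y_i^t$ is zero. The values $s_j^t$ were not all equal, so $0\in I_t$.

Otherwise all benign $\sigma_j^t$ equal one sign $\sigma$, and the disagreement in $y$ is halved. Each $\sigma a_j^t$ equals $u_j^t$ or zero. If it differs from $u_j^t$, then the values $s_j^t$ were not all equal, so $0\in I_t$. Thus every $\sigma a_j^t$ lies in $I_t$, and so does every $y_i^t$. This proves (5).

At $t=0$, (5) shows that the final states lie in $\Psi$ and differ by at most $2R\,2^{-T}\le c$. In each stage an agent joins at most three counters in the inner call and four in the outer call. This gives the bound $7Tm_i$.

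Under (4), take $m_i=\lfloor b_i/(7T)\rfloor$. Then $m_i>b_i/(14T)$, so (2) holds. ■

**Remark 1.** The proof also applies if malicious agents send different messages to different neighbors, or if links reorder messages. Each counter message of agent $i$ has $O(\log(Tm_i))$ bits.

For a coarse error range without certification, counters are unnecessary.

**Proposition 1.** *If $c\ge R$, then the budgets $b_i=2$ are feasible.*

**Proof.** Agent $i$ starts with the flag $+$ if $q_i\ge0$, and with the flag $-$ otherwise. It acquires a flag when $f+1$ in-neighbors have sent it, and broadcasts each flag that it holds once. Its state is $q_i$ until it holds both flags, and zero afterwards.

A benign agent can hold both flags only if both occur initially among the benign agents, in which case $0\in\Psi$. For each flag, the benign agents that never hold it form an empty set or a quorum. These two sets are disjoint, so one is empty. Hence the benign states eventually all lie in $[0,R]$ or all lie in $[-R,0]$. ■

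### 3.3. Construction of hard networks

The lower bounds rest on networks in which an agent cannot tell which route for information is trustworthy.

Let $D$ be a digraph on a set $H$ of *hubs*, with a distinguished hub $h^*$. Suppose that each hub $j$ has predecessors $i_1,\dots,i_d$ in $D$, where $d\ge1$ may depend on $j$. Take further disjoint sets $S,U,K$ with
$$
|S|=|U|=f,\qquad |K|=4f+1,
$$
and let $U^-$ be $U$ with one agent removed. For each hub $j$, add *links* $e_{j,1},\dots,e_{j,d}$ and *selectors* $z_{j,2},\dots,z_{j,d}$, and write $z_{j,1}=e_{j,1}$. The *gadget* $\Gamma(D)$ has the in-neighbor sets in Table 2. It has $6f+1+2|E(D)|$ agents.

**Table 2.** The gadget $\Gamma(D)$.

| Agent | In-neighbors |
|---|---|
| Each agent of $S\cup U$ | $K$ |
| Each agent of $K$ | $S\cup U\cup\{h^*\}$ |
| Link $e_{j,a}$ | $S\cup U\cup\{i_a\}$ |
| Selector $z_{j,a}$, $a\ge2$ | $S\cup U^-\cup\{z_{j,a-1},e_{j,a}\}$ |
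| Hub $j$ | $S\cup U\cup K\cup\{z_{j,d}\}$ |

A *layered network* is a digraph whose agents are partitioned into three parts.

- The *root* $\Gamma$ is a gadget, with no in-neighbors outside it.
- The *tail* $Y$ has all its in-neighbors in $K\cup Y$. It can be ordered so that each member has at least $2f+1$ in-neighbors that are in $K$ or earlier in $Y$.
- Every remaining agent is *idle* and has in-neighbor set $K$.

**Lemma 4.** *Every layered network is $(2f+1)$-robust.*

**Proof.** Let $A$ be nonempty and not $(2f+1)$-reachable. It must meet $\Gamma$. Otherwise its earliest tail member, or any member if all are idle, has $2f+1$ in-neighbors outside $A$.

Links, selectors and members of $K$ have exactly $2f+1$ in-neighbors. Each of them that lies in $A$ therefore has an in-neighbor in $A$. These agents induce an acyclic subgraph, so following in-neighbors within $A$ leads to an agent of $H\cup S\cup U$. That agent receives from all of $K$, which gives $|A\cap K|\ge2f+1$. Any two such sets intersect, since $|K|=4f+1$. ■

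Fix an algorithm that satisfies (1) in all admissible executions. A *scenario of sign* $\sigma\in\{-1,1\}$ is an admissible execution on a layered network with the following properties. The malicious agents are $S$ and a subset of $Y$, the agents of $S$ are silent, and all root agents have cost $|x-\sigma R|$.

In any scenario,
$$
x_i(k)\to\sigma R\qquad\text{for all benign }i\in\Gamma. \tag{6}
$$
Indeed, giving the same cost to every other agent does not affect the root, and makes $\Psi=\{\sigma R\}$.

The *hub word* of a scenario lists the root's hubs in the order of their transmissions, with one letter per transmission and ties broken arbitrarily. Call a word *$D$-universal* if it contains every simple path of $D$ ending at $h^*$ as a subsequence.

**Lemma 5.** *Suppose that the hub word of a scenario is not $D$-universal. Let $\Gamma'$ be any gadget built on labels of idle agents, and let $k^*$ be any time. Then there is a scenario on the same label set with root $\Gamma'$, tail $\Gamma\cup Y$ and the opposite sign. In it, all agents of $K\cup Y$ keep their in-neighbors, costs and benign or malicious status, and the benign ones have the same history up to time $k^*$.*

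**Proof.** Let $P=(p_1,\dots,p_L)$, with $p_L=h^*$, be a simple path that is not a subsequence of the hub word.

*The new network.* For $t\ge2$, write $j=p_t$, and let $p_{t-1}$ be its $a$-th predecessor. Consider the route
$$
p_{t-1}\to e_{j,a}\to z_{j,a}\to\cdots\to z_{j,d}\to p_t,
$$
where $e_{j,1}$ and $z_{j,1}$ are one agent. These routes form a chain from $p_1$ to $h^*$. Let $X$ consist of $K$ and all agents of the chain except $p_1$. Let $F$ consist of $U$ and the off-chain input of every selector on the chain. These inputs are $z_{j,a-1}$ if $a>1$, and $e_{j,a'}$ for $a'>a$.

By Table 2, the in-neighbors of an agent in $X$ are the following: all of $S$, exactly $f$ agents of $F$, its predecessor on the chain, and, for a hub, all of $K$. For members of $K$, the predecessor is $h^*$.

Keep the in-neighbor sets and costs of $X\cup Y$. Install $\Gamma'$ as the root, with sets $S'$ and $K'$ and with costs of the opposite sign. Give every other agent the in-neighbor set $K'$. This network is layered: order its tail as $\Gamma\setminus X$, then the chain, then $K$, then $Y$.

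Make $S'$, $F$ and the previously malicious members of $Y$ malicious. All other agents, including $S$, are benign. This attack is $f$-local.

*Exposure in the old execution.* Call $p_1$ exposed from time zero. An agent of $X$ becomes exposed when it first receives a message whose sender was exposed at the time of sending.

No agent of $K$ is ever exposed. Before the first exposure in $K$, an agent of the chain can be exposed only by its predecessor. Tracing the first exposure in $K$ backwards would therefore give transmissions by $p_1,\dots,p_L$ at strictly increasing times. This contradicts the choice of $P$.

*The new execution.* Keep $S'$ silent. Up to time $k^*$, let $F$ and the malicious members of $Y$ repeat their old transmissions. Give each agent of $Y$ its old deliveries. Give each agent of $X$ its old deliveries at times before its exposure. Hold all other messages addressed to $X\cup Y$ until after $k^*$, and deliver the remaining messages with unit delay.

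This schedule is valid by induction on time. Before its exposure, an agent of $X$ received only messages from $F$ or messages sent by unexposed agents of $X$. An agent of $Y$ received only messages from $K\cup Y$. By the induction hypothesis, all of these messages are sent again at the same times. On every link, the messages delivered form a prefix of those sent, so order is preserved.

After $k^*$, silence the malicious agents, release the held messages in order, and use unit delays. The execution is admissible by Lemma 4. Since $K$ is never exposed, the histories of the benign agents in $K\cup Y$ agree up to $k^*$. ■

### 3.4. Analysis of universal words

Two choices of $D$ are needed. A complete digraph gives the harmonic condition.

**Lemma 6.** *Suppose that a word $W$ contains every ordering of a finite alphabet $A$ as a subsequence, and that letter $i$ occurs at most $b_i$ times. Then $\sum_{i\in A}1/b_i<36$.*

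**Proof.** We first note that a word containing all orderings of $m$ letters has at least $m(m+1)/2$ occurrences of those letters. The letter that first appears last does so after at least $m-1$ other occurrences. The rest of the word contains all orderings of the other $m-1$ letters, so the claim follows by induction.

We prove the lemma by induction on $|A|$, the empty alphabet being trivial. Take the $b_i$ to be the exact counts, and number the letters so that $b_1\le b_2\le\cdots$. Suppose that $\Phi=\sum_i1/b_i\ge36$.

Let $\theta=\max_i i/b_i$, attained at $i=m$. The length bound for the first $m$ letters gives $\theta<2$. Put $C=\{\lfloor m/2\rfloor+1,\dots,m\}$. Since $1/b_i\le\theta/i$,
$$
\sum_{i\in C}\frac1{b_i}\le\theta,\qquad \sum_{i\in A}\frac1{b_i^2}\le\frac{\pi^2\theta^2}6. \tag{7}
$$

Cut $W$ from left to right into pieces $W_1,\dots,W_p$. Each of the first $p-1$ pieces ends as soon as it contains all orderings of $C$. The last piece, which may be empty, does not contain them all. Then $p\ge2$, and the length bound gives
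$$
(p-1)\frac{|C|(|C|+1)}2\le|C|\,b_m.
$$
Hence $p-1\le4/\theta$, and
$$
\frac p{p-1}\ge\kappa:=1+\frac\theta4,\qquad \kappa<\frac32. \tag{8}
$$

Write $W=W'W_rW''$. Form $W^{(r)}$ by replacing $W_r$ with one copy of each letter of $A\setminus C$, and deleting all letters of $C$ elsewhere. We claim that $W^{(r)}$ contains every ordering $\rho$ of $A\setminus C$.

This is clear if $\rho$ is a subsequence of $W'$. Otherwise write $\rho=\rho_1x\rho_2$, where $\rho_1$ is the longest prefix that is a subsequence of $W'$. Choose an ordering $\tau$ of $C$ as follows. If $r<p$, it is not a subsequence of $W_r$ with its last letter removed. If $r=p$, it is not a subsequence of $W_p$.

Embed $\rho_1x\tau\rho_2$ in $W$. The letter $x$ is matched after $W'$. Thus $r<p$, and $\tau$ ends no earlier than the last position of $W_r$. It follows that $\rho_2$ is a subsequence of $W''$. Matching $x$ in the inserted block proves the claim.

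For uniformly random $r$, letter $i\notin C$ occurs on average $b_i(1-1/p)+1\le b_i/\kappa+1$ times in $W^{(r)}$. By convexity of $x\mapsto1/x$, some $W^{(r)}$ has a sum of reciprocal counts of at least
$$
\sum_{i\notin C}\frac1{b_i/\kappa+1}
\ge\sum_{i\notin C}\Bigl(\frac\kappa{b_i}-\frac{\kappa^2}{b_i^2}\Bigr)
\ge\Phi+\theta\Bigl(\frac\Phi4-\kappa-\frac{\pi^2\kappa^2\theta}6\Bigr).
$$
Here (7) was used in the last step. Since $\kappa+\pi^2\kappa^2\theta/6<9$, this exceeds $\Phi\ge36$, contrary to the induction hypothesis. ■

A complete digraph on $N$ hubs produces a gadget with order $N^2$ agents. The optimal dependence on $n$ requires a sparse digraph. The construction in [16] loses a logarithmic factor at bounded degree, which the next lemma avoids.

We use Friedman's theorem [19]: for fixed even $d\ge4$ and $\eta>0$, and all large $N$, there is a simple $d$-regular graph on $N$ vertices whose adjacency eigenvalues, apart from the largest, have modulus at most $2\sqrt{d-1}+\eta$.

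**Lemma 7.** *Let $d=10^4$. There are constants $\delta>0$ and $N_0$ such that, for every $N\ge N_0$, some digraph $D$ on $N$ hubs with all in-degrees $d$ has no $D$-universal word shorter than $\delta N^2$.*

**Proof.** Take a $d$-regular graph with nontrivial eigenvalues of modulus at most $200$. Orient its edges both ways to obtain $D$, and choose any $h^*$. Let $M$ be its adjacency matrix, and let $\mathcal N(X)$ be the set of neighbors of a vertex set $X$.

As in [20], the Cauchy–Schwarz inequality gives
$$
d^2|X|^2\le|\mathcal N(X)|\,\|M\mathbf 1_X\|^2\le|\mathcal N(X)|\Bigl(\frac{d^2|X|^2}N+4d|X|\Bigr).
$$
Thus $|\mathcal N(X)|\ge2000|X|$ whenever $|X|\le N/d$. Put $a=1999$, $s=\lfloor N/(2d)\rfloor$ and $L=\lfloor(s-1)/a\rfloor$.

*There are many simple paths.* We use the tree-extension argument of Friedman and Pippenger [18]. Consider a tree in the graph, rooted at $h^*$, with vertex set $\mathcal T$. Let $\mathrm{ch}(x)\le a$ be the number of children of $x$, taken to be zero outside $\mathcal T$. Define
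$$
\varphi(X)=|\mathcal N(X)\setminus\mathcal T|-\sum_{x\in X}\bigl(a-\mathrm{ch}(x)\bigr).
$$
Call the tree *good* if $\varphi(X)\ge0$ for all $|X|\le2s$. For these sets $\varphi(X)\ge|X|-|\mathcal T|$, so the one-vertex tree is good.

Suppose that the tree is good, $|\mathcal T|\le s$, and $w\in\mathcal T$ has fewer than $a$ children. Call $X$ *tight* if $|X|\le2s$ and $\varphi(X)=0$. Tight sets have size at most $s$. Since $\varphi$ is submodular, the union of two tight sets is tight. Hence there is a tight set $X^*$ that avoids $w$ and contains every tight set avoiding $w$.

The inequality $\varphi(X^*\cup\{w\})\ge0$ gives a vertex $y\in\mathcal N(\{w\})\setminus(\mathcal T\cup\mathcal N(X^*))$. Add $y$ as a child of $w$. This decreases $\varphi(X)$, by one, only if $y\in\mathcal N(X)$ and $w\notin X$. No such set is tight, so the new tree is good.

Starting at $h^*$, we may therefore give the current vertex $a$ new children, move to any one of them, and repeat this $L$ times. This produces at least $1999^L$ simple paths $(h^*,v_1,\dots,v_L)$.

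*A short word contains few paths.* Suppose that a $D$-universal word has length at most $L\lfloor N/100\rfloor$. Its reversal contains every sequence $(v_1,\dots,v_L)$ above. Cut the reversal into $L$ windows, each of length at most $N/100$.

An embedding assigns $v_1,\dots,v_L$ to windows in nondecreasing order, and there are at most $4^L$ such assignments. Fix one. Let $\Pi_t$ be the coordinate projection onto the letters in the window assigned to $v_t$. The eigenvalue bound gives $\|\Pi_{t+1}M\Pi_t\|\le200+d/100=300$. The number of compatible walks from $h^*$ is therefore at most
$$
\mathbf 1^{\mathsf T}(\Pi_LM\Pi_{L-1})\cdots(\Pi_2M\Pi_1)M\mathbf 1_{\{h^*\}}\le\sqrt N\,300^L.
$$
Hence $1999^L\le\sqrt N\,1200^L$. This is false for large $N$, because $L$ grows linearly with $N$. ■

### 3.5. Necessary and sufficient budgets

We first treat algorithms with certification.

**Theorem 2.** *Let $c<2R$.*

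1. *If $(b_i)$ is feasible with certification, then $\sum_{i\ge1}1/b_i\le36$.*
2. *There are absolute constants $C_1,\delta_1>0$ with the following property. Let $n\ge C_1f$, and let an algorithm achieve the error range $c$ with certification in all admissible executions on $\{1,\dots,n\}$. Then its benign agents make at least $\delta_1n^2$ transmissions in some such execution. The network has in-degrees at most $6f+2$, and the attack consists of $f$ silent agents.*

**Proof.** Take a scenario of sign $+1$ with root $\Gamma(D)$, empty tail, and enough idle agents for a second gadget. By (6), an agent $v\in K$ declares the final state $R$ at some time $k^*$.

If the hub word were not $D$-universal, Lemma 5 would give a scenario in which $v$ is benign and still declares $R$. The benign agents of the new root would converge to $-R$, contradicting $c<2R$. Hence the hub word is $D$-universal.

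For part 1, let $A$ be any nonempty finite set of labels, and take $D$ complete on $A\cup\{h^*\}$ with $h^*\notin A$. The hub word contains all orderings of $A$, so Lemma 6 gives $\sum_{i\in A}1/b_i<36$.

For part 2, use the digraph of Lemma 7. Two gadgets need $2(6f+1+2dN)$ labels. If $C_1$ is large enough, we can choose $N\ge\max\{N_0,n/(8d)\}$. The hubs then transmit at least $\delta N^2$ times. ■

Theorem 1 with $m_i=n+1$ matches part 2 for fixed $c/R$.

Without certification an agent may revise its state, so one change of root gives no contradiction. The next proof repeats the change until a fixed set of agents runs out of transmissions.

**Theorem 3.** *Let $c<R$.*

1. *If $(b_i)$ is feasible, then $\sum_{i\ge1}1/b_i<\infty$.*
2. *Suppose that an algorithm achieves the error range $c$ in all admissible executions on $\{1,\dots,n\}$, with at most $b\ge1$ transmissions per benign agent. Then $n\le C_2fb(b+f)$ for an absolute constant $C_2$.*

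**Proof.** Call a gadget $\Gamma(D)$ *deficient* if no $D$-universal word respects the budgets of its hubs. We show that $\mathcal V$ cannot contain an agent $v$ together with disjoint deficient gadgets $\Gamma_1,\dots,\Gamma_J$ avoiding $v$, where
$$
J=2+\sum_{i\in K_1}b_i \tag{9}
$$
and $K_1$ is the set $K$ of $\Gamma_1$.

Suppose that it does. Start with a scenario whose root is $\Gamma_1$ and whose tail is the benign agent $v$, with in-neighbor set $K_1$. All other agents are idle.

Given a scenario with root $\Gamma_r$, choose $k^*$ after the last message received by $v$. Since $\Gamma_r$ is deficient, Lemma 5 gives a scenario with root $\Gamma_{r+1}$ and the opposite sign. The agents of $K_1\cup\{v\}$ remain benign, and $v$ keeps its history up to $k^*$.

In the new scenario, $v$ must receive a further message. Otherwise its entire trajectory would be the same in both scenarios. By (1) and (6), it would satisfy both
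$$
\limsup_k|x_v(k)-R|\le c\quad\text{and}\quad\limsup_k|x_v(k)+R|\le c,
$$
which is impossible for $c<R$. After $J-1$ changes of root, $v$ has therefore received at least $J-1$ messages from $K_1$. By (9), this exceeds the total budget of $K_1$.

For part 1, suppose that $\sum_i1/b_i=\infty$. Choose $v$ and $K_1$, which fixes $J$. Removing finitely many labels leaves a divergent sum, so there are $J$ further disjoint finite sets whose sums of reciprocal budgets are at least $36$. Add a hub $h^*$ to each set, and build a gadget on the complete digraph using fresh auxiliary labels, with $K_1$ in the first gadget. All these gadgets are deficient by Lemma 6, a contradiction.

For part 2, Lemma 7 with $N=\max\{N_0,\lfloor b/\delta\rfloor+1\}$ gives deficient gadgets with $O(b+f)$ agents. Here $J=(4f+1)b+2$, so the forbidden configuration exists once $n>C_2fb(b+f)$. ■

The main criterion now follows.

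**Theorem 4.** *Let $f\ge1$ and $0<c<R$. For a sequence $(b_i)$ of positive integers, the following are equivalent.*

1. *The sequence $(\gamma b_i)$ is feasible for some positive integer $\gamma$.*
2. *The sequence $(\gamma b_i)$ is feasible with certification for some positive integer $\gamma$.*
3. *$\sum_{i\ge1}1/b_i<\infty$.*

**Proof.** (*Necessity*) Statement 2 implies statement 1, which implies statement 3 by Theorem 3.

(*Sufficiency*) Under statement 3, choose an integer $\gamma\ge14T\sum_i1/b_i$. Then $(\gamma b_i)$ satisfies (4), and Theorem 1 gives statement 2. ■

**Remark 2.** Every execution in the lower bounds can be chosen with bounded delays. What the proofs use is that the algorithm does not know the bound. They also use ignorance of the topology and the $f$-local model, since the set $F$ in Lemma 5 can be large.

## 4. Case study

The following examples are analytical. No simulation is involved.

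### 4.1. Budgets for networks of unknown size

Fix $c<R$. By Theorem 4, budgets of order $1$, $i$ or $i\log i$ are infeasible, whatever the constant factor. Budgets of order $i\log^2i$ are feasible with a sufficiently large constant factor. For an explicit choice, $m_i=i(i+1)$ gives agent $i$ at most $7Ti(i+1)$ transmissions. This guarantee does not change when the network is enlarged.

### 4.2. A network of known size

Consider the $3$-robust network of eight agents in [1, Section 4.2], with $f=1$. Take $R=1$, $c=0.01$ and $m_i=9$, so that $T=8$. Every benign agent declares a final state in $\Psi$, these states differ by at most $0.01$, and no benign agent transmits more than $504$ times.

The simulation in [1] reports between 16 and 33 events per agent for one attack without delays. The present bound is larger, but it holds for every admissible attack and delay pattern and includes certification.

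### 4.3. A counter that violates the harmonic condition

Take a complete network of $4f+1$ agents. Of these, $f$ are malicious and report level one, and the others never join the counter. Attach a chain of benign agents $v_1,\dots,v_m$, each with resolution $m$.

Each $v_t$ receives from the $f$ malicious agents, from $f$ benign agents of the complete network, and from $v_{t-1}$. Here $v_0$ is one further benign agent of the complete network. If the whole chain joins, rule (3) takes $v_t$ to level $t/m$. The counter becomes complete at $v_m$, although the chain contains no quorum. The reciprocal resolutions along the chain sum to exactly one, so Lemma 2 needs a condition of the form (2).

## 5. Conclusion and future work

For deterministic scalar optimization on unknown $(2f+1)$-robust digraphs, under $f$-local attacks and delays with no known bound, the cost of communication changes abruptly at the error range $c=R$. At or above this value, two transmissions per agent suffice. Below it, network-independent budgets are feasible up to a constant factor exactly when their reciprocals are summable. With certification, known size, and fixed $f$ and $c/R<2$, the optimal worst-case cost is $\Theta(n)$ per agent.

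Three questions remain open. First, the lower bounds do not show whether the factor $\log(R/c)$ in Theorem 1 must multiply the dependence on $n$. Second, without certification and with known $n$, the cost per agent for fixed $f$ and $c/R<1$ lies between $\Omega(\sqrt n)$ and $O(n)$. Third, the lower bounds do not cover randomized algorithms, known topologies or the $f$-total model.
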